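# Constrained Stress Majorization in Near-Linear Time per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of stress majorization with orthogonal ordering constraints solves a quadratic program with one term for every pair of nodes. Dwyer, Koren and Marriott proved that gradient projection converges on this program, with no rate and at quadratic cost per iteration. We show that the program can be solved approximately without being written down. Let the ideal distances $d_{ij}$ be shortest-path distances in a connected graph with $n$ nodes, $m$ edges and positive integer lengths, let the weights be $d_{ij}^{-2}$, and let $U$ bound the size of the data. With high probability, our randomized algorithm minimizes the majorizing function to within a factor $1+\varepsilon$ and an additive $1/U$. Its expected time is $m\min\{1/\varepsilon,n\}\log^{O(1)}U$. It also handles general separation constraints, given a feasible starting point. Under the Strong Exponential Time Hypothesis, a subquadratic solver for these programs needs polynomial dependence on $1/\varepsilon$.

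**Keywords:** graph layout, stress majorization, separation constraints, gradient projection

## 1 Introduction

Many graph drawing methods place nodes so that their distances in the drawing match their distances in the graph. Kamada and Kawai [13] measured the mismatch by a weighted sum of squares called the *stress*. Gansner et al. [12] reduced the stress by *majorization*, which repeatedly minimizes a quadratic upper bound. Dwyer, Koren and Marriott [9] added constraints on the order of the nodes along each axis. Each step then becomes a problem of *Quadratic Programming with Orthogonal Constraints* (QPOC). Their main theorem says that a gradient-projection method converges to an optimal solution of this problem. It gives no rate. Each iteration takes $\Theta(n^2)$ time, which they attribute to the number of terms in the stress.

In this paper we replace that theorem by one with an explicit rate and a cost governed by the size of the *graph*. We assume the usual shortest-path distances and weights $d_{ij}^{-2}$. Our randomized method needs polylogarithmically many iterations, and reaches relative error $\varepsilon$, plus a small additive error, in total time $\tilde O(m/\varepsilon)$. On a sparse graph with fixed $\varepsilon$, solving the program therefore costs far less than one iteration of the earlier method, or than writing down its matrix. The error is relative to the optimal value of the full majorizing function, so it is also small compared with the current stress. Two lower bounds show that the dependence on $\varepsilon$ cannot simply be removed.

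## 2 Background

The method of [9] was extended to separation constraints in [10] and accelerated by diagonal scaling in [11]. Both retain the dense matrix. Better worst-case bounds come from network flows. QPOC is dual to a flow problem with quadratic costs on the complete graph (see [1]), so the algorithm of Chen et al. [6] solves it to high accuracy in $n^{2+o(1)}$ time once all distances are known. Chen, Peng and Wang [7] treat Laplacian objectives with nonnegativity constraints in near-linear time, and Wice [21] recently did the same for minimum-cost flow. Applied to QPOC, all such methods start from $\Theta(n^2)$ coefficients.

Practical methods avoid this cost by computing distances from a few *pivots*. Examples are Pivot MDS [5], low-rank majorization [14], the sparse stress model [16] and its stochastic version [23]. We know of no $1+\varepsilon$ guarantee for the full majorization step among them, even without constraints. On the theoretical side, Cohen's sketches [8] estimate sums such as $\sum_j d_{ij}^{-2}$ in near-linear time. Quanrud [18] and Alman et al. [2] sparsify complete graphs defined by metrics or kernels, given access to the distances or points. Approximating the matrix does not settle our problem, however. The linear term of QPOC also sums over all pairs and changes with every layout, and its error must be small compared with the *residual* of the fit.

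We use several known tools: neighborhood covers [4], built by random shifts [15]; medians of means [3]; sampled gradients with a preconditioner, as in [17]; and preconditioned steps with geometrically spaced breakpoints, as in [7]. Our contribution is to split the gradient over the clusters of a cover so that pivots estimate it with error relative to the residual, in a norm in which projection is a sparse flow problem.

## 3 Problem formulation

Let $G$ be a connected graph on nodes $1,\dots,n$, where $n\ge2$, with $m$ edges of positive integer length. Let $d_{ij}$ be the shortest-path distance and $w_{ij}=d_{ij}^{-2}$. The Laplacian $A$ of these weights satisfies
$$\|z\|_A^2:=z^TAz=\sum_{i<j}w_{ij}(z_i-z_j)^2 .$$
For a layout $X$ with rows $X_i$ in a fixed dimension $D$,
$$\mathrm{stress}(X)=\sum_{i<j}w_{ij}(\|X_i-X_j\|-d_{ij})^2 .$$
Given a layout $Z$, put $t_{ij}=d_{ij}(Z_i-Z_j)/\|Z_i-Z_j\|$, or $t_{ij}=0$ if $Z_i=Z_j$. The majorizing function of [9, 12] can be written in least-squares form (compare [20]):
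$$F^Z(X)=\sum_{a=1}^D\sum_{i<j}w_{ij}\big(X_i^{(a)}-X_j^{(a)}-t_{ij}^{(a)}\big)^2+\#\{i<j:Z_i=Z_j\}.\tag{1}$$
It satisfies $\mathrm{stress}(X)\le F^Z(X)$, with equality at $X=Z$. Each axis can be treated separately, so we study the problem
$$\min_{x\in P}\ f(x)=q(x)-b^Tx,\qquad q(x)=\sum_{i<j}w_{ij}(x_i-x_j-t_{ij})^2 .\tag{2}$$
Here $b\in\mathbb Z^n$ has sum zero, and the reals $t_{ij}=-t_{ji}$ can be computed in constant time from $i$, $j$ and $d_{ij}$. The case $b=0$ is a majorization step. The case $t=0$ is QPOC with an explicitly given linear term.

The region $P\subseteq\mathbb R^n$ is described by $\sigma$ *separation constraints* $x_u+s\le x_v$ with integer $s$. These may involve auxiliary variables that do not occur in $f$. We assume that an integer point $x^0\in P$ is given. The ordering constraints of [9] require $x_i\le x_j$ whenever $lev[i]<lev[j]$. Placing one auxiliary variable between consecutive nonempty levels expresses them with $\sigma\le2n$, and we can take $x^0=0$.

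Let $U$ be any integer that is at least $n+m+\sigma$, every edge length, and every $|s|$, $|b_i|$, $|t_{ij}|$ and $|x_i^0|$. The notation $\tilde O$ hides powers of $\log U$. We count operations on reals, including rounding and random draws, at unit cost.

Both $f$ and $P$ are invariant under adding a constant to all coordinates, and $f$ is coercive modulo such translations. Hence a minimizer $x^*$ exists. Write $\mathrm{gap}(x)=f(x)-f(x^*)$. We have
$$f(x+z)=f(x)+\nabla f(x)^Tz+\|z\|_A^2,\qquad |z_i-z_j|\le d_{ij}\|z\|_A\le U^2\|z\|_A .\tag{3}$$
First-order optimality and the triangle inequality give, for $x\in P$,
$$\|x-x^*\|_A^2\le \mathrm{gap}(x),\qquad q(x)\le2q(x^*)+2\,\mathrm{gap}(x).\tag{4}$$

We also need the crude bounds
$$\mathrm{gap}(x^0)\le13U^{10},\qquad q(x^*)\le27U^{10}.\tag{5}$$
The entries of $\nabla f(x^0)$ sum to zero and are at most $7U^2$ in absolute value. So (3), with $z=x^*-x^0$, gives $\mathrm{gap}(x^0)\le7U^5\|z\|_A-\|z\|_A^2\le13U^{10}$. Then $q(x^*)\le2q(x^0)+2\|z\|_A^2\le9U^4+26U^{10}$, and (5) follows.

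## 4 Algorithm

The algorithm is shown in Figure 1. It first covers the graph by overlapping clusters at every distance scale. Each iteration estimates the gradient from a few pivots in each cluster. It then takes a projected step in a norm defined by the clusters. The parameters are fixed below.

```
procedure solve(G, t, b, P, x⁰, ε, U)
  build the cover of Lemma 1
  x ← x⁰
  repeat T times
    for each cluster C do  γ̂^C ← estimate(C, x)
    (x′, y) ← minimizer of the model M in (10), found by Lemma 5
    x ← x′, translated so that its first coordinate is 0
  return x

procedure estimate(C, x)
  if |C| ≤ kB then
    compute every γ_i^C exactly, using all nodes of C as pivots
  else
    draw B batches of k pivots, independently and uniformly from C
    for each i ∈ C, take the median over the batches of
      (|C|/k) · (sum of ψ_ip^C over the pivots p in the batch)
  return these values, rounded to the nearest multiples of h
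```

**Fig. 1.** The solver for problem (2). Each pivot costs one shortest-path computation in the induced subgraph $G[C]$.

The *scales* are $r=1,2,4,\dots,2^L$, where $2^L$ is the least power of two that is at least $U^2$. Put $\ell=\lceil3\ln 4n\rceil$ and $\rho=4\ln(4n\ell)$. The following construction is that of Miller, Peng and Xu [15]. We include the proof for completeness.

**Lemma 1.** *In expected time $\tilde O(m)$ we can find, for every scale $r$, a list of node sets, called clusters, with these properties.*

1. *Each node lies in at most $\ell$ clusters of scale $r$.*
2. *Any two nodes of such a cluster are at distance at most $\rho r$ in $G$.*
3. *Each node $i$ has a designated cluster $home_r(i)$ containing every node within distance $r$ of $i$.*

*Proof.* Draw independent exponential variables $\delta_v$ of mean $2r$. Assign each node $i$ to the $v$ that maximizes $\delta_v-d_{iv}$. One run of Dijkstra's algorithm finds this partition. If $i$ is assigned to $v$, then $d_{iv}\le\delta_v$.

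For every real $a$ we have $\Pr(\delta_v>a+2r)\ge e^{-1}\Pr(\delta_v>a)$. Condition on the variables other than $\delta_v$ and sum over $v$. This shows that, with probability at least $1/e$, the largest value of $\delta_v-d_{iv}$ exceeds all others by more than $2r$. In that case every node within distance $r$ of $i$ joins the same cluster as $i$.

Take $\ell$ independent partitions. Some node lacks a home with probability at most $n(1-1/e)^\ell\le1/4$. Some $\delta_v$ exceeds $\rho r/2$ with probability at most $1/4$. We test both events and repeat if either occurs. Homes are found by one more Dijkstra run per partition, which computes each node's distance to the outside of its cluster. ∎

Equal sets occurring at different places in the lists count as different clusters. Write $r_C$ for the scale of $C$, and $\nu=\sum_C|C|=\tilde O(n)$.

A pair $i<j$ has a unique scale with $r/2<d_{ij}\le r$. We say that $home_r(i)$ *owns* the pair. Ownership can be recognized inside a cluster. If $C=home_r(i)$ and $d_{ij}\le r$, then every shortest path from $i$ to $j$ lies in $C$. Consequently, a cluster $C$ of scale $r$ owns $i<j$ exactly when $C=home_r(i)$ and the distance between $i$ and $j$ *in $G[C]$* lies in $(r/2,r]$. That distance then equals $d_{ij}$.

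Give each cluster a variable $y_C$, and define
$$a_C=\frac{4|C|}{r_C^2},\qquad E(z,y)=\sum_Ca_C\sum_{i\in C}(z_i-y_C)^2,\qquad\kappa=6\ell\rho^2=O(\log^3n).$$

**Lemma 2.** *For all $z$ and $y$ we have $\|z\|_A^2\le E(z,y)$. If $\bar z_C$ is the mean of $z$ on $C$, then $E(z,\bar z)\le\kappa\|z\|_A^2$.*

*Proof.* The minimum of $E(z,y)$ over $y$ is
$$E(z,\bar z)=\sum_C\frac4{r_C^2}\sum_{i<j,\ i,j\in C}(z_i-z_j)^2 .$$
The owner of $\{i,j\}$ contributes a coefficient $4/r_C^2\ge w_{ij}$ to this pair, which proves the first claim. The pair lies in at most $\ell$ clusters of each scale, and only at scales $r\ge d_{ij}/\rho$. Its total coefficient is therefore at most $4\ell\cdot\frac43\rho^2d_{ij}^{-2}\le\kappa w_{ij}$. ∎

For $0\le\varepsilon\le1$ we now set
$$\lambda=\frac1{5\kappa},\qquad k=\Big\lceil\frac{128}{\lambda\varepsilon}\Big\rceil,\qquad T=\Big\lceil\frac2\lambda\ln(26U^{11})\Big\rceil ,$$
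with $k=\infty$ if $\varepsilon=0$. Let $B$ be the least odd integer that is at least $8\ln(\nu TU)$. Let $R$ be the least power of two that is at least $6U^7$. Let $h\le1$ be the largest power of two with
$$h^2\sum_C|C|\Big(2a_C+\frac1{4a_C}\Big)\le\frac{\lambda}{4U}.\tag{6}$$
Then $R/h=U^{O(1)}$.

Next we split the gradient at a point $x$. For $i,p\in C$, put
$$\psi^C_{ip}=\begin{cases}2w_{ip}(x_i-x_p-t_{ip})&\text{if $C$ owns }\{i,p\},\\0&\text{otherwise,}\end{cases}\qquad\gamma_i^C=\sum_{p\in C}\psi_{ip}^C .$$
One shortest-path computation from $p$ in $G[C]$ gives $\psi^C_{ip}$ for all $i\in C$. Since $\psi^C$ is antisymmetric, $\sum_{i\in C}\gamma_i^C=0$. Every pair has exactly one owner, so for all $z$ and *all* $y$,
$$\nabla f(x)^Tz=-b^Tz+\sum_C\sum_{i\in C}\gamma_i^C(z_i-y_C).\tag{7}$$
The freedom in $y$ matters. It ensures that sampling errors in a small cluster act only on movements within that cluster, and never on a translation of the cluster as a whole.

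Let $\hat\gamma^C$ be the output of *estimate*, and define
$$e_i^C=\hat\gamma_i^C-\gamma_i^C,\qquad\mathrm{err}=\sum_C\sum_{i\in C}\frac{(e_i^C)^2}{a_C}.$$
The next lemma bounds this error by the residual $q(x)$.

**Lemma 3.** *For each fixed $x$, with probability at least $1-1/(TU)$,*
$$\mathrm{err}\le\frac{64\,q(x)}k+\frac{h^2}2\sum_C\frac{|C|}{a_C}.\tag{8}$$

*Proof.* Fix a sampled cluster $C$ and a node $i\in C$. The estimate from one batch has mean $\gamma_i^C$ and variance at most
$$v_i^C=\frac{|C|}k\sum_{p\in C}(\psi_{ip}^C)^2 .$$
By Chebyshev's inequality, its squared error exceeds $4v_i^C$ with probability at most $1/4$. By Hoeffding's inequality, the squared error of the median exceeds $4v_i^C$ with probability at most $e^{-B/8}\le1/(\nu TU)$. A union bound over the $\nu$ pairs $(C,i)$ suffices; no independence between nodes is needed. Clusters computed exactly have no sampling error. Including rounding, we obtain $(e_i^C)^2\le8v_i^C+h^2/2$ for all $C$ and $i$.

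If $C$ owns $\{i,p\}$, then $r_C^2w_{ip}<4$, and so
$$r_C^2(\psi_{ip}^C)^2\le16\,w_{ip}(x_i-x_p-t_{ip})^2 .$$
Each pair occurs twice, once from each end. Therefore
$$\sum_{C,i}\frac{8v_i^C}{a_C}=\frac2k\sum_{C,i,p}r_C^2(\psi_{ip}^C)^2\le\frac{64\,q(x)}k.\qquad∎$$

We turn to the projected step. Let $\phi$ be the piecewise linear function that agrees with $u^2$ at $0,\pm h,\pm2h,\pm4h,\dots,\pm R$, and is $+\infty$ outside $[-R,R]$. It is convex. On $[0,h]$ it equals $hu$, and between breakpoints $a$ and $2a$ it equals $3au-2a^2\le2u^2$. Hence
$$u^2\le\phi(u)\le2u^2+h^2\qquad(|u|\le R).\tag{9}$$
The step from $x\in P$ minimizes, over $x'\in P$ and all $y$, the model
$$M(x',y)=-b^T(x'-x)+\sum_C\sum_{i\in C}\big[\hat\gamma_i^Cu_i^C+2a_C\,\phi(u_i^C)\big],\qquad u_i^C=x_i'-x_i-y_C .\tag{10}$$

**Lemma 4.** *The model has a minimizer $(x',y)$. If $\mathrm{gap}(x)\le28U^{10}$, then every minimizer satisfies*
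$$\mathrm{gap}(x')\le(1-\lambda)\,\mathrm{gap}(x)+\frac{\mathrm{err}}2+2h^2\sum_Ca_C|C| .$$

*Proof.* Consider any $(x',y)$ at which $M$ is finite. Write $\Delta=x'-x$ and $g=\nabla f(x)$. By (7),
$$M(x',y)=g^T\Delta+\sum_{C,i}e_i^Cu_i^C+2\sum_{C,i}a_C\,\phi(u_i^C).$$
The inequality $|eu|\le au^2+e^2/(4a)$ bounds the absolute value of the middle sum by $E(\Delta,y)+\mathrm{err}/4$. With (9), Lemma 2 and (3), this gives
$$M(x',y)\ge g^T\Delta+E(\Delta,y)-\frac{\mathrm{err}}4\ge f(x')-f(x)-\frac{\mathrm{err}}4,\tag{11}$$
$$M(x',y)\le g^T\Delta+5E(\Delta,y)+\frac{\mathrm{err}}4+2h^2\sum_Ca_C|C| .\tag{12}$$
Minimizing $M$ is a linear program. It is feasible at $(x,0)$ and bounded below by (11), so it has a minimizer.

Now put $z=x^*-x$ and consider the point $(x+\lambda z,\lambda\bar z)$. We have $x+\lambda z\in P$ by convexity. By (3) and (4), all the $u_i^C$ at this point are at most $U^2\sqrt{28U^{10}}\le R$ in absolute value, so (12) applies. By Lemma 2, its first two terms sum to at most
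$$\lambda g^Tz+5\kappa\lambda^2\|z\|_A^2=\lambda\big(g^Tz+\|z\|_A^2\big)=-\lambda\,\mathrm{gap}(x).$$
A minimizer has no larger value of $M$. Applying (11) to it completes the proof. ∎

To compute the step we use the following result.

**Fact** (Wice [21, Theorem 2.1]). *For a minimum-cost flow problem with $N$ nodes and arcs in total, and integer costs, capacities and demands of magnitude at most $W$, an optimal flow and integral node prices certifying optimality can be found in expected time $N\log^{O(1)}(N+W)$.*

**Lemma 5.** *If $x\in P\cap h\mathbb Z^n$ has entries of magnitude $U^{O(1)}$, then a minimizer of $M$ with $x'\in h\mathbb Z^n$ can be found in expected time $\tilde O(n+\sigma)$.*

*Proof.* Let $\pi$ consist of $x'$, $y$ and the auxiliary variables, all divided by $h$. On its domain, $\phi(hu)/h^2$ is a sum of $O(\log U)$ terms $c\max(0,\pm u-\tau)$, with integers $c>0$ and $\tau\ge0$. Up to a constant, $4^LM/h^2$ together with the constraints therefore has the form
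$$\Psi(\pi)=\sum_v\mu_v\pi_v+\sum_{e=(u,v)}c_e\max(0,\pi_v-\pi_u-\tau_e).$$
Here $c_e=\infty$ denotes the hard constraint $\pi_v-\pi_u\le\tau_e$. Such arcs express $P$ and the bounds $|u_i^C|\le R$. There are $O(\nu\log U+\sigma)$ arcs. All finite data are integers of magnitude $U^{O(1)}$, because the $x_i$ and $\hat\gamma_i^C$ are multiples of $h$ of that magnitude.

Minimizing $\Psi$ is the linear programming dual of the minimum-cost flow problem with supplies $\mu_v$, capacities $c_e$ and costs $\tau_e$. Its minimizers are the optimal node prices. By Lemma 4, both problems have optimal solutions.

It remains to remove the infinite capacities. Decompose an optimal flow into paths and cycles. A cycle made only of infinite-capacity arcs has nonnegative cost, since the hard constraints are satisfiable, and so it can be deleted. Every arc then carries less than
$$\Lambda=1+\sum_v|\mu_v|+\sum_{c_e<\infty}c_e .$$
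Replace each infinite capacity by $\Lambda$ and apply the Fact. The flow just described is still optimal and saturates none of the modified arcs. By complementary slackness with that flow, the returned prices satisfy all hard constraints. They therefore minimize $\Psi$. ∎

We can now prove the main result.

**Theorem 1.** *Let an instance of (2) satisfy the assumptions of Section 3, and let $0\le\varepsilon\le1$. After $T=O(\log^3n\log U)$ iterations, solve returns a point $x\in P$. With probability at least $1-1/U$,*
$$\|x-x^*\|_A^2\le f(x)-f(x^*)\le\varepsilon\,q(x^*)+1/U .\tag{13}$$
*The expected running time is $\tilde O(m\min\{1/\varepsilon,n\}+\sigma)$. If the cover has already been built and distances can be looked up in constant time, it is $\tilde O(n\min\{1/\varepsilon,n\}+\sigma)$.*

*Proof.* All iterates lie in $P\cap h\mathbb Z^n$. Any two nodes share a cluster, so one step changes $x_i-x_j$ by at most $2R$. All coordinates are thus bounded by $2U+2RT=U^{O(1)}$, and Lemma 5 always applies.

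Each iteration draws fresh pivots. Hence (8) holds in all iterations with probability at least $1-1/U$. Assume that it does, and put $\theta=\varepsilon q(x^*)+1/(2U)$. By (5), both $\theta$ and $\mathrm{gap}(x^0)$ are at most $28U^{10}$.

Suppose the current point has $\mathrm{gap}(x)\le28U^{10}$. Lemma 4, (8) and (6), followed by (4), give
$$\begin{aligned}\mathrm{gap}(x')&\le(1-\lambda)\,\mathrm{gap}(x)+\frac{32\,q(x)}k+\frac\lambda{4U}\\&\le(1-\lambda)\,\mathrm{gap}(x)+\frac{64}k\big(q(x^*)+\mathrm{gap}(x)\big)+\frac\lambda{4U}\\&\le\Big(1-\frac\lambda2\Big)\mathrm{gap}(x)+\frac\lambda2\,\theta ,\end{aligned}$$
where the last line uses $64/k\le\lambda\varepsilon/2\le\lambda/2$. This is a convex combination, so the bound $28U^{10}$ persists. By induction, the iterate after $j$ steps has gap at most
$$(1-\lambda/2)^j\,\mathrm{gap}(x^0)+\theta .$$
For $j=T$ the first term is at most $1/(2U)$. With (4), this proves (13). The running time is established in Section 4.1. ∎

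For $b=0$, (13) reads $q(x)\le(1+\varepsilon)q(x^*)+1/U$. For $t=0$ and ordering constraints, $P$ is a cone and $q(x^*)=|f(x^*)|$, so the error is again relative to the optimal value. For $\varepsilon=0$ no pivots are sampled, and the optimum is reached to within any prescribed $1/U$ at a cost polylogarithmic in $U$.

### 4.1 Running time

The cover takes expected time $\tilde O(m)$. Each node, and hence each edge, lies in at most $\ell(L+1)$ of the graphs $G[C]$. Their total size is therefore $\tilde O(m)$. In one iteration, each cluster runs Dijkstra's algorithm at most $\min\{kB,n\}$ times, and $kB=\tilde O(1/\varepsilon)$. The gradient estimate thus takes $\tilde O(m\min\{1/\varepsilon,n\})$ time.

If distances can be looked up, a pivot in $C$ costs only $O(|C|)$, and the estimate takes $\tilde O(n\min\{1/\varepsilon,n\})$ time. In either case the step takes expected time $\tilde O(n+\sigma)$ by Lemma 5. Multiplying by $T=\tilde O(1)$ completes the proof of Theorem 1.

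### 4.2 Lower bounds

Both bounds hold for $t=0$ without any constraints, where $Ax^*=b/2$. Let $\Pi$ be the orthogonal projection onto vectors of sum zero. The complete graph with unit weights has Laplacian $n\Pi$.

The first bound uses Orthogonal Vectors. Given two sets of $N$ vectors in $\{0,1\}^{\lceil\log^2N\rceil}$, we must decide whether some vector of the first is orthogonal to some vector of the second. By Williams [22], the randomized Strong Exponential Time Hypothesis (SETH) excludes time $O(N^{2-c})$ for every $c>0$. Our graph follows the diameter reduction of [19]. Related hardness results for geometric kernels appear in [2].

**Theorem 2.** *Assume randomized SETH, and let $0\le3\alpha<\delta$ be constants. No algorithm achieves (13) with probability $2/3$ in time $\tilde O(m^{2-\delta}\varepsilon^{-\alpha})$, even for unit edge lengths, $t=0$ and no constraints.*

*Proof.* Let $S_1$ and $S_2$ be the two sets. Create a node for each vector and each coordinate, and join each vector to the coordinates at which it is 1. Add two adjacent hubs, and join hub $a$ to $S_a$ and to all coordinates. Then $n=\Theta(N)$ and $m=O(N\log^2N)$. Orthogonal pairs in $S_1\times S_2$ are at distance 3, and all other pairs are at distance 1 or 2. Hence
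$$A=A_0-\tfrac5{36}L_O,\qquad A_0=\tfrac14n\Pi+\tfrac34L_G ,$$
where $L_G$ and $L_O$ are the unweighted Laplacians of $G$ and of the orthogonal pairs. Also $\frac n9\Pi\preceq A\preceq n\Pi$ and $A_0\preceq\frac94A$.

Put $z=2\cdot\mathbf 1_{S_1}$ and $b=2A_0z$. This is an integer vector computable in $O(m)$ time, and $A(x^*-z)=\frac5{36}L_Oz$. If there is no orthogonal pair, then $\Pi(x^*-z)=0$. Otherwise some entry of $L_Oz$ is at least 2, and $\|\Pi(x^*-z)\|>1/(4n)$.

Since $z^TA_0z\le n^2$, Cauchy–Schwarz gives $\|x^*\|_A^2=x^{*T}A_0z\le\frac32n\|x^*\|_A$. Thus $q(x^*)\le3n^2$. Take $\varepsilon=10^{-4}n^{-3}$ and $U=10^4n^2$. Then (13) implies
$$\|\Pi(x-x^*)\|^2\le\frac9n\Big(3\varepsilon n^2+\frac1U\Big)\le\Big(\frac{0.06}n\Big)^2 .$$
Comparing $\|\Pi(x-z)\|$ with $1/(8n)$ now decides the instance in time $\tilde O(N^{2-\delta+3\alpha}+N)$, a contradiction. ∎

In particular, under SETH a subquadratic algorithm cannot depend only polylogarithmically on $1/\varepsilon$. The second bound is unconditional.

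**Theorem 3.** *There is a constant $c>0$ with the following property. Let $n$ be a power of two, let $1/n\le\varepsilon\le1/4000$, and let $U=n^2$. No algorithm that reads at most $cn/\varepsilon$ distances achieves (13) with probability $0.95$ on every complete graph with lengths in $\{1,2\}$, even for $t=0$ and no constraints.*

*Proof.* Split the nodes into halves $S_1,S_2$ of size $N=n/2$, with unit lengths inside each half. Let $K$ be the largest power of two with $K\le1/(4000\varepsilon)$, and split $S_2$ into $K$ equal blocks. For each $i\in S_1$ and each block $l$, an independent fair coin decides whether all edges from $i$ to that block have length 1 or all have length 2. These lengths are also the distances, and $\frac n4\Pi\preceq A\preceq n\Pi$.

Put $s=\mathbf 1_{S_1}-\mathbf 1_{S_2}$ and $b=2Ns$. From $Ax^*=Ns$ we get $\|\Pi x^*\|\le2\sqrt n$, $s^Tx^*\ge N$ and $q(x^*)\le n^2$. A successful output has $\|x-x^*\|_A^2\le2\varepsilon n^2$, and hence $\|\Pi(x-x^*)\|\le\sqrt n/4$. It therefore satisfies
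$$\|\Pi x\|\le3\sqrt n,\qquad s^Tx\ge N/2,\qquad\|Ax-Ns\|^2\le16\varepsilon N^3 .\tag{14}$$

Suppose the algorithm reads at most $NK/576=\Omega(n/\varepsilon)$ distances. Each reveals at most one coin. Condition on the algorithm's random choices and on the answers it receives. Then $x$ is fixed, and the unread coins remain independent and fair. We may assume that $x$ satisfies the first two conditions in (14), since otherwise it fails.

Let $z_{il}$ be $x_i$ minus the mean of $x$ on block $l$. Then
$$\sum_{i,l}z_{il}=Ks^Tx\ge\frac{NK}2,\qquad\sum_{i,l}z_{il}^2\le2K\|\Pi x\|^2\le36NK .$$
By Cauchy–Schwarz, the coins that were read contribute at most $NK/4$ to the first sum. The unread coins contribute at least $NK/4$, so their values $z_{il}^2$ sum to at least $NK/16$.

For $i\in S_1$, the entry $(Ax-Ns)_i$ is a constant plus $\frac{3N}{8K}\sum_l\pm z_{il}$, where the sum runs over unread coins and the signs are independent and fair. Let $Y$ be the sum of the squares of these entries. Then
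$$\mathbb EY\ge\frac{9N^3}{1024K}>32\varepsilon N^3 .$$
The fourth moment of each entry is at most three times the square of its second moment. Minkowski's inequality then gives $\mathbb EY^2\le3(\mathbb EY)^2$. By the Paley–Zygmund inequality, $Y>16\varepsilon N^3$ with probability at least $1/12$. This violates (14), so the failure probability exceeds $0.05$. ∎

On these instances, the whole node set at each scale is a valid cover and reveals nothing. The $\tilde O(n/\varepsilon)$ lookups in the second bound of Theorem 1 are therefore optimal up to logarithmic factors in this range of $\varepsilon$.

## 5 Applications

In this section every axis carries ordering constraints, possibly with a single level. We take $U$ to be at least $3n+m$ and at least $n$ times the largest edge length.

### 5.1 One majorization step

Constraining one axis gives the layered drawings of directed graphs in [9]. Constraining both gives their order-preserving layouts. Write $F_*(Z)$ for the minimum of $F^Z$ over feasible layouts.

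**Corollary 1.** *Given $G$, a layout $Z$ and $0<\varepsilon\le1$, we can compute a feasible layout $X$ in expected time $\tilde O(m/\varepsilon)$ such that, with probability at least $1-1/U$,*
$$\mathrm{stress}(X)\le F^Z(X)\le(1+\varepsilon)F_*(Z)+1/U .$$

*Proof.* Apply Theorem 1 to each axis of (1), with $b=0$, $x^0=0$ and $DU$ in place of $U$. Add the resulting inequalities, noting that the last term of (1) is nonnegative. ∎

For a one-dimensional layout with every node on its own level, we obtain a global guarantee. Put $t_{ij}=d_{ij}$ when $lev[i]>lev[j]$. Then the stress equals $q$ throughout $P$. Theorem 1 therefore finds the minimum stress for the prescribed order, within a factor $1+\varepsilon$ and an additive $1/U$, in expected time $\tilde O(m/\varepsilon)$.

### 5.2 The whole majorization process

Call a feasible layout $Z$ *$\varepsilon$-stable* if $\mathrm{stress}(Z)\le(1+\varepsilon)F_*(Z)+\varepsilon/U$. At such a layout, even an exact step can guarantee only a small relative improvement.

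**Corollary 2.** *Let $1/U\le\varepsilon\le1$, let $X_0$ be feasible with stress at most $U$, and put $J=\lceil40\varepsilon^{-1}\ln(2U^2)\rceil$. In expected time $\tilde O(m/\varepsilon^2)$ we can compute feasible layouts $X_1,\dots,X_J$ such that, with probability at least $1-1/U$:*

1. *the stress strictly decreases at every step from a layout that is not $\varepsilon$-stable;*
2. *at least nine tenths of $X_0,\dots,X_{J-1}$ are $\varepsilon$-stable.*

*Proof.* Apply Corollary 1 repeatedly, with accuracy $\varepsilon/40$ and with $\lceil40UJ/\varepsilon\rceil$ in place of $U$. All steps succeed with probability at least $1-1/U$. Put $\Phi_j=\mathrm{stress}(X_j)+1/U$. Then
$$\Phi_{j+1}\le(1+\varepsilon/40)\big(F_*(X_j)+1/U\big).$$
The last factor is always at most $\Phi_j$, and it is less than $\Phi_j/(1+\varepsilon)$ if $X_j$ is not $\varepsilon$-stable. This proves the first claim.

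Suppose $J'$ of the layouts are not $\varepsilon$-stable. Take logarithms and sum, using $\ln(1+\varepsilon)\ge\varepsilon/2$ and $\Phi_0/\Phi_J\le2U^2$. We obtain $J'\varepsilon/2\le J\varepsilon/40+\ln(2U^2)\le J\varepsilon/20$, so $J'\le J/10$. ∎

The corollary does not provide a test for stability, and a stable layout need not be a global minimum of the stress.

## 6 Conclusion and Further Work

For shortest-path distances with weights $d_{ij}^{-2}$, the quadratic number of stress terms does not force quadratic work. The constrained programs of [9] can be solved to any fixed relative accuracy, up to an additive $1/U$, in time near-linear in the size of the graph.

The metric structure is essential to our proof, which does not cover an arbitrary positive semidefinite matrix. For $\varepsilon\le1/n$ the method offers no polynomial gain over computing all distances and calling a flow algorithm. Theorem 2 rules out subquadratic time, under SETH, at accuracy of order $n^{-3}$. For near-linear dependence on $m$, the best exponent of $1/\varepsilon$ lies between $1/3$ (under SETH) and $1$, and closing this gap is open. We have not implemented the method. A practical version would need smaller constants and probably a simpler projection step.
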